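# Sharp Bounds on the Approximation Rates of Shallow Neural Networks over All Sigmoidal Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel and Xu proved that shallow networks with bounded outer weights and a sigmoidal activation function of bounded variation cannot approximate their variation space with an exponent better than Makovoz's exponent $\frac12+\frac1{2d}$. We determine how far this rate can be improved by the choice of activation function. First, we find the exact order of approximation of the ReLU$^k$ variation space by sums of arbitrary ridge functions. Next, we show that the bounded variation hypothesis cannot be dropped: smooth sigmoidal functions with bounded outer weights realize every exponent in $\left(\frac12,\frac12+\frac1{2(d-1)}\right]$, and no larger one. Within bounded variation, we obtain the exact optimal rate in terms of the width and the size of the outer weights, which shows that the logarithm lost by Siegel and Xu is necessary. Finally, for outer weights bounded in $\ell^1$, we show that Makovoz's rate is exact when the activation function has no Cantor part, and we use Szemerédi's theorem to construct a Cantor function which beats it.

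## 1. Introduction

### 1.1 Preliminaries

A shallow neural network of width $n$ is a linear combination of $n$ elements of the dictionary
$$\mathbb D_\sigma=\{\sigma(\omega\cdot x+b):\ \omega\in\mathbb R^d,\ b\in\mathbb R\}.$$
The activation function $\sigma$ is called *sigmoidal* if it is bounded and Borel, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For $\sigma_k(t)=\max(0,t)^k$, where $\sigma_0=1_{[0,\infty)}$ is the Heaviside function, we use the dictionary
$$\mathbb P_k=\{\sigma_k(\omega\cdot x+b):\ \omega\in S^{d-1},\ |b|\le2\}.$$
Throughout, $d\ge2$, $\Omega$ is the unit ball of $\mathbb R^d$, and errors are measured in $L^2(\Omega)$.

For a dictionary $\mathbb D$, let $B_1(\mathbb D)$ be its closed symmetric convex hull, which is the unit ball of its variation space. We write $\Sigma_{n,M}(\mathbb D)$ and $\Sigma^\infty_{n,M}(\mathbb D)$ for the sets of sums $\sum_{i=1}^na_ih_i$, $h_i\in\mathbb D$, whose outer weights satisfy $\sum|a_i|\le M$ and $\max|a_i|\le M$, respectively. With $\operatorname{dist}(A,S)=\sup_{f\in A}\inf_{g\in S}\|f-g\|$, the quantities we study are
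$$e^1_{n,M}(\sigma)=\operatorname{dist}\big(B_1(\mathbb D_\sigma),\Sigma_{n,M}(\mathbb D_\sigma)\big),\qquad e^\infty_{n,M}(\sigma)=\operatorname{dist}\big(B_1(\mathbb D_\sigma),\Sigma^\infty_{n,M}(\mathbb D_\sigma)\big).$$
All of these networks belong to the set of sums of $n$ ridge functions,
$$\mathcal R_n=\Big\{\sum_{i=1}^n\psi_i(\theta_i\cdot x):\ \theta_i\in S^{d-1},\ \psi_i(\theta_i\cdot x)\in L^2(\Omega)\Big\}.$$

The entropy number $\epsilon_n(A)$ is the infimal radius for which $2^n$ balls cover $A$. Two exponents will occur repeatedly:
$$\alpha=\frac12+\frac1{2d},\qquad\beta=\frac12+\frac1{2(d-1)}.$$
Unless stated otherwise, implied constants depend only on $d$, $k$ and the activation function.

### 1.2 Prior Results

The starting point is Maurey's lemma [12], which Barron [2] applied to sigmoidal networks. If $f=\sum a_ih_i$ is a finite sum with $\sum|a_i|\le1$ and $\|h_i\|\le R$, then for every $m\ge1$ there are $g_1,\dots,g_m\in\{0,\pm h_1,\pm h_2,\dots\}$ with
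$$\Big\|f-\frac1m\sum_{i=1}^mg_i\Big\|\le Rm^{-1/2}.\tag{1.1}$$
Such finite sums are dense in $B_1(\mathbb D)$, so we only consider them when proving upper bounds. For the Heaviside function, Makovoz [8] obtained the better rate
$$\operatorname{dist}\big(B_1(\mathbb P_0),\Sigma_{n,3}(\mathbb P_0)\big)\lesssim n^{-\alpha}.\tag{1.2}$$

For any sigmoidal $\sigma$, each element of $\mathbb P_0$ is an $L^2$ limit of elements of $\mathbb D_\sigma$. We may therefore use Heaviside neurons, including the constant $1$, in all upper bounds. If $\sigma$ has total variation $V<\infty$, then $\sigma(t)=\int\sigma_0(t-u)\,d\nu(u)$ outside a countable set, for a signed measure with $\|\nu\|\le V$. Thus
$$B_1(\mathbb P_0)\subset B_1(\mathbb D_\sigma)\subset VB_1(\mathbb P_0),\tag{1.3}$$
where the first inclusion holds for every sigmoidal $\sigma$. In particular, $e^1_{n,3V}(\sigma)\lesssim n^{-\alpha}$.

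Siegel and Xu [13, Theorems 4 and 9] proved that
$$\epsilon_n(B_1(\mathbb P_k))\eqsim n^{-\frac12-\frac{2k+1}{2d}},\tag{1.4}$$
and they showed that ReLU$^k$ networks attain this rate. They also proved that if $\sigma$ is sigmoidal with bounded variation, then there are $C,l<\infty$ such that
$$\mathbb D_\sigma\text{ is covered by }C\epsilon^{-l}\text{ balls of radius }\epsilon,\qquad0<\epsilon\le1.\tag{1.5}$$
Their argument in [13, Section 4.1] then gives $e^\infty_{n,M}(\sigma)\gtrsim_M(n\log n)^{-\alpha}$, so the exponent $\alpha$ is optimal. This leaves open whether bounded variation is needed, whether the logarithm is needed, and how much is gained from large weights.

For unrestricted weights, Maiorov and Pinkus [7] constructed an analytic increasing sigmoidal function whose networks approximate essentially as well as $\mathcal R_n$. Their construction does not bound the weights. Maiorov [6] showed that $\mathcal R_n$ approximates the unit ball of the Sobolev space $H^r$ with exact order $n^{-r/(d-1)}$. Since $H^{(d+2k+1)/2}$ embeds in the variation space of $\mathbb P_k$ [9], this gives
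$$\operatorname{dist}(B_1(\mathbb P_k),\mathcal R_n)\gtrsim n^{-\frac12-\frac{k+1}{d-1}},\tag{1.6}$$
which is the best earlier bound we know for arbitrary activation functions. A sharp tradeoff between width and weight size was recently obtained in [5] for Hölder classes and deeper networks with a specially designed activation function.

### 1.3 Main Results

We first replace (1.6) by the exact order
$$\operatorname{dist}(B_1(\mathbb P_k),\mathcal R_n)\eqsim n^{-\frac12-\frac{2k+1}{2(d-1)}}.\tag{1.7}$$
This follows from a two-sided bound for every rotation invariant dictionary of ridge functions (Theorem 1). Consequently, no sigmoidal function can have a rate better than $n^{-\beta}$, whatever the weights.

Next, we show that this limit is reached with bounded weights (Theorem 2). For every $\frac12<\gamma\le\beta$ there is a $C^\infty$ sigmoidal function with
$$e^\infty_{n,1}(\sigma)\eqsim n^{-\gamma}.$$
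If one point of discontinuity is allowed, the same holds with weights bounded in $\ell^1$. The lower bound of Siegel and Xu is therefore false without its bounded variation hypothesis. In the plane, for instance, the rate improves from $n^{-3/4}$ to $n^{-1}$.

For sigmoidal functions of bounded variation, we prove (Theorem 3) that
$$e^\infty_{n,M}(\sigma)\gtrsim\big(n\log(nM)\big)^{-\alpha}+n^{-\beta},\qquad n\ge2,\ M\ge1,$$
and that a single smooth nondecreasing sigmoidal function attains this bound for all $n$ and $M$.

Finally, we consider bounded variation together with an $\ell^1$ bound. Here the answer depends on the Cantor part of $\sigma$, that is, the singular continuous part of $\nu$. If it vanishes, then $e^1_{n,M}(\sigma)\gtrsim_Mn^{-\alpha}$ with no logarithm (Theorem 4). On the other hand, there is a continuous nondecreasing sigmoidal function (Theorem 5) with
$$e^1_{n,12}(\sigma)=o(n^{-\alpha}).$$

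Section 2 treats arbitrary ridge functions, Section 3 treats unbounded variation, and Section 4 treats bounded variation. We close with some remaining questions.

## 2. Approximation by Arbitrary Ridge Functions

In this section we show that approximation from $\mathcal R_n$ on a variation space is governed by univariate polynomial approximation.

Let $w(t)=c_d(1-t^2)^{(d-1)/2}$ be the weight for which $\|\phi(\omega\cdot x)\|^2=\int_{-1}^1\phi^2w$ when $|\omega|=1$. Its orthonormal polynomials $U_m$ are multiples of the Gegenbauer polynomials $C_m^{d/2}$. For a bounded set $\Phi\subset L^2(w)$ of profiles, put
$$\hat\phi(m)=\int_{-1}^1\phi\,U_mw,\qquad E_t(\Phi)=\sup_{\phi\in\Phi}\Big(\sum_{m>t}\hat\phi(m)^2\Big)^{1/2}.$$

**Theorem 1.** *Let $\mathbb D=\{\phi(\omega\cdot x):\phi\in\Phi,\ \omega\in S^{d-1}\}$. For $n\ge2$,*
$$n^{-1/2}E_{Cn^{1/(d-1)}}(\Phi)\lesssim\operatorname{dist}(B_1(\mathbb D),\mathcal R_n)\lesssim n^{-1/2}E_{\frac14n^{1/(d-1)}}(\Phi),$$
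*where $C$ and the implied constants depend only on $d$.*

We first derive the consequence stated in the introduction.

**Corollary 1.** *The estimate (1.7) holds for every integer $k\ge0$. In particular, $\operatorname{dist}(B_1(\mathbb D_\sigma),\mathcal R_n)\gtrsim n^{-\beta}$ for every sigmoidal $\sigma$.*

*Proof.* It suffices to show that $E_m(\Phi)\eqsim m^{-k-1/2}$ for $\Phi=\{\sigma_k(\cdot+b):|b|\le2\}$. The finite difference
$$g_h(t)=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\sigma_k(t-ih)=h^kg_1(t/h)$$
is a nonzero multiple of a B-spline supported on $[0,(k+1)h]$. Its $L^2$ norm has order $h^{k+1/2}$, so Jackson's theorem [3, Chapter 7] gives the upper bound.

The $U_l$ are uniformly bounded on $[-\frac12,\frac12]$ by [14, Theorem 8.21.8]. Hence $\sum_{l\le m}\hat g_h(l)^2\lesssim mh^{2k+2}$ for small $h$. Taking $h=c/m$ with $c$ small gives
$$2^{k+1}E_m(\Phi)\ge E_m(\{g_h\})\gtrsim m^{-k-1/2}.$$
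The last assertion follows from (1.3). ∎

To prove Theorem 1 we transfer the problem to the sphere, following Oskolkov [10] and Petrushev [11]. Let $\mathcal H_m$ be the space of homogeneous polynomials of degree $m$, with the $L^2$ inner product of the uniform probability measure on $S^{d-1}$. Its dimension is $D_m=\binom{m+d-1}{d-1}=C_m^{d/2}(1)$. We use two classical facts (see [11]): the reproducing kernel of $\mathcal H_m$ is $C_m^{d/2}(\omega\cdot\eta)$, and
$$\int_\Omega U_m(\omega\cdot x)U_l(\eta\cdot x)\,dx=\delta_{ml}\,D_m^{-1}C_m^{d/2}(\omega\cdot\eta).$$
Define unit vectors $u_m^\omega\in\mathcal H_m$ by $\langle P,u_m^\omega\rangle=D_m^{-1/2}P(\omega)$. The two facts give
$$\Big\|\sum_j\phi_j(\omega_j\cdot x)\Big\|^2=\sum_{m\ge0}\Big\|\sum_j\hat\phi_j(m)u_m^{\omega_j}\Big\|^2_{\mathcal H_m}.\tag{2.1}$$

Let $\rho(\omega,\eta)=\min|\omega\pm\eta|$. For $0<\delta\le1$, we call directions $\omega_1,\dots,\omega_N$ *$\delta$-separated* if $\rho(\omega_i,\omega_j)\ge\delta$ for $i\ne j$. We need a standard inequality of Ingham type.

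**Lemma 1.** *There are $c_0>0$ and $C_0\ge2d$, depending only on $d$, such that for $\delta$-separated directions, $m\ge C_0/\delta$ and $a\in\mathbb R^N$,*
$$\Big\|\sum_ja_ju_m^{\omega_j}\Big\|^2\ge c_0|a|^2.$$

*Proof.* Let $r=\lfloor m/(2d)\rfloor$, let $e\in\{0,1\}$ have the parity of $m$, and define
$$Q(\cos\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^{2d}\cos^e\vartheta.$$
This polynomial has degree at most $m$ and the parity of $m$. Therefore $Q_j(\eta)=Q(\omega_j\cdot\eta)$ agrees on the sphere with an element of $\mathcal H_m$. Moreover, $Q_j(\omega_j)=1$ and $|Q_j(\eta)|\lesssim(1+m\rho(\omega_j,\eta))^{-2d}$.

A $\rho$-ball of radius $t\ge\delta$ contains $O((t/\delta)^{d-1})$ of the directions. Summing over dyadic shells gives
$$\sum_{i\ne j}|Q_i(\omega_j)|\lesssim(m\delta)^{-2d},\qquad\sup_\eta\sum_j|Q_j(\eta)|\lesssim1,\qquad\int|Q_j|\lesssim m^{1-d}.$$
Choose $C_0$ so that the first sum is at most $\frac12$, and set $P=\sum a_jQ_j$. By Cauchy–Schwarz, the other two estimates give $\|P\|^2\lesssim m^{1-d}|a|^2$. Thus
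$$\tfrac12|a|^2\le\sum_ja_jP(\omega_j)\le D_m^{1/2}\|P\|\,\Big\|\sum_ja_ju_m^{\omega_j}\Big\|\lesssim|a|\,\Big\|\sum_ja_ju_m^{\omega_j}\Big\|.\qquad∎$$

The main step is to show that a network with separated directions cannot be compressed. We associate to each polynomial degree a matrix in which every ridge function has rank at most one. This is Sylvester's catalecticant matrix (see [4]). What makes it useful here is that its Hilbert–Schmidt norm is controlled by the $L^2$ error, with no loss in the degree.

**Proposition 1.** *Let $\omega_1,\dots,\omega_N$ be $\delta$-separated, $|a_1|\ge\dots\ge|a_N|$, and $\phi\in L^2(w)$. For every $g\in\mathcal R_n$,*
$$\Big\|\sum_{j=1}^Na_j\phi(\omega_j\cdot x)-g\Big\|^2\ge2^{1-d}c_0^2\Big(\sum_{j>n}a_j^2\Big)\sum_{m\ge3C_0/\delta}\hat\phi(m)^2.$$

*Proof.* Fix $m\ge3C_0/\delta$ and put $p=\lfloor m/2\rfloor$ and $q=m-p$. For $F\in\mathcal H_m$, define $T_F:\mathcal H_p\to\mathcal H_q$ by $\langle T_FP,Q\rangle=\int FPQ$. An orthonormal basis $(P_i)$ of $\mathcal H_p$ satisfies $\sum P_i^2=D_p$ on the sphere, so
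$$\|T_F\|_{HS}^2\le\sum_i\|FP_i\|^2=D_p\|F\|^2.\tag{2.2}$$
Since $PQ\in\mathcal H_m$, the reproducing property gives
$$\langle T_{u_m^\omega}P,Q\rangle=(D_pD_q/D_m)^{1/2}\langle P,u_p^\omega\rangle\langle Q,u_q^\omega\rangle.$$

Write $g=\sum_{i\le n}\psi_i(\theta_i\cdot x)$, and take $F$ to be the degree $m$ component of the error:
$$F=\hat\phi(m)\sum_ja_ju_m^{\omega_j}-\sum_{i\le n}\hat\psi_i(m)u_m^{\theta_i}.$$
Let $A=\operatorname{diag}(a_j)$, and let $V_p:\mathbb R^N\to\mathcal H_p$ have columns $u_p^{\omega_j}$, and similarly for $V_q$. Then
$$T_F=(D_pD_q/D_m)^{1/2}\big(\hat\phi(m)V_qAV_p^*-R\big),\qquad\operatorname{rank}R\le n.$$
By Lemma 1, $V_p$ and $V_q$ have left inverses $W_p$ and $W_q$ of norm at most $c_0^{-1/2}$. The Eckart–Young theorem and (2.2) yield
$$\hat\phi(m)^2\sum_{j>n}a_j^2\le\big\|\hat\phi(m)A-W_qRW_p^*\big\|_{HS}^2\le\frac{D_m}{c_0^2D_pD_q}\|T_F\|_{HS}^2\le\frac{D_m}{c_0^2D_q}\|F\|^2.$$
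Since $q\ge m/2$, we have $D_m\le2^{d-1}D_q$. Summing over $m$ and using (2.1) proves the claim. ∎

*Proof of Theorem 1.* There are $2n$ directions which are $\delta$-separated with $\delta\eqsim n^{-1/(d-1)}$. Proposition 1 with $a_j=1/(2n)$ gives the lower bound.

For the upper bound, let $m=\lfloor\frac14n^{1/(d-1)}\rfloor$, so that $D_m\le n/2$. Choose $D_m$ directions $\theta_i$ on which no nonzero element of $\mathcal H_m$ vanishes identically. Multiplying by a power of a coordinate shows that the same holds for $\mathcal H_l$ with $l\le m$. So the $u_l^{\theta_i}$ span $\mathcal H_l$. By (2.1), every sum of ridge polynomials of degree at most $m$ lies in $\mathcal R_{D_m}$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$. On a ridge function it truncates the expansion in the $U_l$. Given a finite sum $f\in B_1(\mathbb D)$, apply (1.1) to $(I-\Pi)f$. This gives $f'\in\Sigma_{\lfloor n/2\rfloor,1}(\mathbb D)$ with
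$$\|(I-\Pi)(f-f')\|\lesssim n^{-1/2}E_m(\Phi).$$
The function $f'+\Pi(f-f')\in\mathcal R_n$ approximates $f$ with this error. ∎

## 3. Sigmoidal Functions of Unbounded Variation

We now show that every exponent between Maurey's bound and the limit in Corollary 1 occurs.

**Theorem 2.** *Let $\frac12<\gamma\le\beta$.*

*(i) There is a sigmoidal $\sigma\in C^\infty(\mathbb R)$ with $e^\infty_{n,1}(\sigma)\eqsim n^{-\gamma}$.*

*(ii) There are a sigmoidal $\sigma\in C^\infty(\mathbb R\setminus\{0\})$ and $M<\infty$ with $e^1_{n,M}(\sigma)\eqsim n^{-\gamma}$.*

Like Maiorov and Pinkus [7], we store many profiles in the graph of $\sigma$. The difficulty is that each stored profile also enlarges the class $B_1(\mathbb D_\sigma)$ which has to be approximated. We control this by storing the profiles at widely separated scales, so that a dilation invariant norm of $\sigma$ stays finite.

Put $s=(d-1)(\gamma-\frac12)\in(0,\frac12]$. For a bounded Borel function $\phi$ on $\mathbb R$ and $h>0$, define
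$$\mu(\phi,h)^2=\sup_{|I|\ge h}h^{-2s}|I|^{2s-1}\int_I|\phi(t+h)-\phi(t)|^2dt,\qquad\|\phi\|_*=\sup|\phi|+\sup_{h>0}\mu(\phi,h),$$
where $I$ ranges over bounded intervals. Direct calculation gives
$$\mu(\phi(a\cdot+b),h)=\mu(\phi,ah)\quad(a>0),\qquad\|\phi\psi\|_*\le\|\phi\|_*\|\psi\|_*.\tag{3.1}$$
By translation invariance, convolution with a probability density does not increase $\|\cdot\|_*$.

Fix a smooth nondecreasing function $\sigma_*$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $2s\le1$, we have
$$\mu(\phi,h)^2\le h^{-1}\int_{\mathbb R}|\phi(t+h)-\phi(t)|^2dt.$$
It follows that $\|\sigma_*\|_*<\infty$, and that
$$\mu(\psi,h)^2\le C_\psi\min(h,h^{-1})\qquad\text{for }\psi\in C_c^\infty(\mathbb R).\tag{3.2}$$

**Lemma 2.** *For $\omega,\theta\in S^{d-1}$, we have $\|\phi(\omega\cdot x)-\phi(\theta\cdot x)\|\lesssim\|\phi\|_*|\omega-\theta|^s$.*

*Proof.* We may assume that $\delta=|\omega-\theta|\in(0,1]$. Choose coordinates with $\omega-\theta=\delta e_2$ and $\omega+\theta=2\kappa e_1$, where $\kappa\ge\frac12$. Fix $x_2,\dots,x_d$ and substitute $t=\min(\omega\cdot x,\theta\cdot x)$. The integral of the squared difference over $x_1$ is then at most
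$$2\int_{-1}^1|\phi(t+\delta|x_2|)-\phi(t)|^2dt\lesssim\|\phi\|_*^2\delta^{2s}.$$
Now integrate over the other variables. ∎

**Lemma 3.** *Let $\psi_1,\psi_2,\ldots\in C_c^\infty((-2,2))$ satisfy $\sup_i\|\psi_i\|_*<\infty$. There is a sigmoidal $\sigma\in C^\infty(\mathbb R\setminus\{0\})$ with $\|\sigma\|_*<\infty$ such that $\psi_i(\theta\cdot x)\in\mathbb D_\sigma$ for all $i$ and all $\theta\in S^{d-1}$. If $\sup|\psi_i|\to0$, then $\sigma$ can be taken in $C^\infty(\mathbb R)$.*

*Proof.* By (3.2), there are compact intervals $K_i\subset(0,\infty)$ with $\mu(\psi_i,h)\le2^{-i}$ for $h\notin K_i$. Choose $0<w_i\le4^{-i}/8$ decreasing so quickly that the intervals $w_iK_i$ are disjoint. Set
$$\sigma(t)=\sigma_*(t)+\sum_i\psi_i\Big(\frac{t-t_i}{w_i}\Big),$$
with $t_i=-4^{-i}$ in general, and with $t_i=-i$ when $\sup|\psi_i|\to0$.

The intervals $[t_i-2w_i,t_i+2w_i]$ are disjoint and lie in $(-\infty,0)$. Hence $\sigma$ is sigmoidal, has the stated smoothness, and satisfies $\sigma(w_it+t_i)=\psi_i(t)$ on $[-1,1]$. Each $h$ lies in at most one of the $w_iK_i$, so
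$$\mu(\sigma,h)\le\mu(\sigma_*,h)+\sum_i\mu(\psi_i,h/w_i)\le\|\sigma_*\|_*+\sup_i\|\psi_i\|_*+1.\qquad∎$$

*Proof of Theorem 2.* We begin by choosing the profiles. Fix $\chi\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$, and let
$$\mathcal A=\{\psi\in C_c^\infty((-2,2)):\ \|\psi\|_*\le1\}.$$
By the Kolmogorov–Riesz criterion, $\mathcal A$ is totally bounded in $L^2(\mathbb R)$. Let $\mathcal A_n\subset\mathcal A$ be a finite $\frac1n$-net. Mollifying and multiplying by $\chi$ shows that every $\phi$ with $\|\phi\|_*\le1/\|\chi\|_*$ is within $1/n$ of $\mathcal A_n$ in $L^2[-1,1]$.

We also use the functions $\zeta_m(t)=m^{-s}\chi(t)\sin(mt)$ for $m\ge1$. Their increments with step $h$ are $O(h^s)$ and vanish outside a set of measure $8$. Therefore $\sup_m\|\zeta_m\|_*<\infty$.

For (ii), apply Lemma 3 to the $\zeta_m$ and the elements of all the sets $\mathcal A_n$. For (i), apply it to the $\zeta_m$ and the elements of all the sets $n^{-1/2}\mathcal A_n$. In the latter case the sup norms tend to zero.

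*Upper bound.* By (3.1), a finite sum in $B_1(\mathbb D_\sigma)$ has the form
$$f=\sum_ia_i\phi_i(\omega_i\cdot x),\qquad|\omega_i|=1,\quad\|\phi_i\|_*\le\|\sigma\|_*,\quad\sum|a_i|\le1.$$
After splitting terms, we may assume $|a_i|\le1/n$. Take $n$ directions which form an $O(n^{-1/(d-1)})$-net of the sphere, and let $\theta_i$ be the one nearest to $\omega_i$. Put $f_1=\sum a_i\phi_i(\theta_i\cdot x)$.

By Lemma 2 and (1.1), $f-f_1$ is approximated by $2n$ neurons with weights of size at most $1/n$. The error is $O(n^{-1/2-s/(d-1)})=O(n^{-\gamma})$.

Divide the terms of $f_1$ into groups, each having a single direction and mass $A=\sum|a_i|\le2/n$. We can arrange that at most one group per direction has mass below $1/n$, so there are at most $2n$ groups. With $L=\|\chi\|_*\|\sigma\|_*$, a group of mass $A$ equals $LA\,\phi(\theta\cdot x)$ for some $\phi$ with $\|\phi\|_*\le1/\|\chi\|_*$. Replace $\phi$ by a nearest element of $\mathcal A_n$. The total error is $O(1/n)$, which suffices because $\gamma\le1$.

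Each group is now a single neuron. In case (ii) its weight is $LA$, so $e^1_{4n,L+2}(\sigma)\lesssim n^{-\gamma}$. In case (i) its weight is $LAn^{1/2}\le2Ln^{-1/2}$, so $e^\infty_{4n,1}(\sigma)\lesssim n^{-\gamma}$ for large $n$. Monotonicity extends these bounds to all widths.

*Lower bound.* Let $r\ge1$ and $m=\lceil20\pi r\rceil$. The interval $[-\frac12,\frac12]$ contains at least $9r$ nonoverlapping periods of $\sin(mt)$, and a polynomial $P$ of degree at most $r$ changes sign inside at most $r$ of them. On each of the others, $\int|\sin(mt)-P(t)|^2dt\ge\pi/(2m)$. Thus $E_r(\{\zeta_m\})\gtrsim r^{-s}$, and Theorem 1 gives $\operatorname{dist}(B_1(\mathbb D_\sigma),\mathcal R_n)\gtrsim n^{-\gamma}$. ∎

## 4. Sigmoidal Functions of Bounded Variation

By (1.3), the class to be approximated in this section is $B_1(\mathbb P_0)$ up to a constant. We discretize $\mathbb P_0$ as follows. Choose nested $2^{-j}$-nets $\Theta_j\subset S^{d-1}$ with $|\Theta_j|\lesssim2^{j(d-1)}$, and set
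$$G_j=\{\sigma_0(2^j\theta\cdot x-y):\ \theta\in\Theta_j,\ y\in\mathbb Z,\ |y|\le2^{j+1}\}.$$
We index $G_j$ by the pairs $(\theta,y)$, so that $|G_j|\lesssim2^{jd}$, and we call the elements with a given $\theta$ a *row*. Each $h\in\mathbb P_0$ agrees with some $\pi_jh\in G_j$ outside a slab of width $O(2^{-j})$. Hence
$$\|h-\pi_jh\|\lesssim2^{-j/2}.\tag{4.1}$$

### 4.1 Outer weights bounded in $\ell^\infty$

**Theorem 3.** *Every sigmoidal $\sigma$ of bounded variation satisfies*
$$e^\infty_{n,M}(\sigma)\gtrsim\big(n\log(nM)\big)^{-\alpha}+n^{-\beta}\qquad\text{for all }n\ge2,\ M\ge1.$$
*There is a nondecreasing sigmoidal $\sigma\in C^\infty(\mathbb R)$ for which the reverse inequality also holds. The implied constants are independent of $n$ and $M$.*

For $M=1$ the optimal rate is therefore $(n\log n)^{-\alpha}$. Increasing $M$ improves it until $\log M\eqsim n^{1/(d^2-1)}$, and has no further effect on the order.

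For the construction, we encode a function with $O(nH)$ bits by a multilevel scheme similar to that in [13, Section 3.3]. We then cut the code into $O(n)$ pieces, each involving one direction and a profile described by $O(H)$ bits.

A *staircase of type $(p,q)$* is a sum of at most $p$ functions $\sigma_0(t-y)$ with $y\in\{1,\dots,q\}$, where repetitions are allowed. There are $\binom{p+q}p$ such staircases.

**Proposition 2.** *There is a constant $C_1=C_1(d)$ such that, for each integer $H\ge1$, there is a finite family $\mathcal T_H$ of staircases with $\sum_{\tau\in\mathcal T_H}\tau(\infty)\le e^{C_1H}$ and the following property. For every $n$, each $f\in B_1(\mathbb P_0)$ is approximated with error $O((nH)^{-\alpha}+n^{-\beta})$ by a sum of $O(n)$ terms. Each term is either a Heaviside neuron with weight of size at most $1$, or has the form*
$$a\,\tau(\lambda\theta\cdot x-y),\qquad\tau\in\mathcal T_H,\quad|\theta|=1,\quad|a|\le H/n,\quad1\le\lambda\le n,\quad|y|\le3n.\tag{4.2}$$

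*Proof.* For integers $r\ge0$, put $u_r=\lceil H2^{-r/4}\rceil$ and $v_r=H2^{(d+1)r}$. Let $\mathcal T_H$ consist of the staircases of types $(u_r,v_r)$ and $(v_r,u_r)$ with $2^r<H^4$. For these $r$ we have $u_r\le2H2^{-r/4}$, and so
$$\log\binom{u_r+v_r}{u_r}\le u_r\log(2ev_r/u_r)\lesssim H2^{-r/4}(1+r)\lesssim H.$$
There are $O(1+\log H)$ values of $r$, and every height is at most $H^{4d+5}$. This proves the bound on $\sum\tau(\infty)$.

Let $N=nH$. Let $j_0$ and $J$ be the largest integers with $2^{j_0d}\le N$ and $2^{J(d-1)}\le n$. Given $f=\sum a_ih_i$, write
$$f=\sum_{j=0}^Jf_j+\sum_ia_i(h_i-\pi_Jh_i),\qquad f_j=\sum_ia_i(\pi_jh_i-\pi_{j-1}h_i),$$
where $\pi_{-1}=0$. By (1.1) and (4.1), the remainder after level $J$ is approximated by $2n$ Heaviside neurons with error $O(2^{-J/2}n^{-1/2})=O(n^{-\beta})$.

For $0\le j\le J$, put $r=|j-j_0|$ and
$$(m_j,p_j,q_j)=\begin{cases}(\lceil N2^{-r/2}\rceil,\ u_r,\ v_r)&j\ge j_0,\\(N4^r,\ v_r,\ u_r)&j<j_0.\end{cases}$$
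Apply (1.1) to $f_j$ with $m_j$ terms. The approximant is $m_j^{-1}(S_j^+-S_j^-)$, where each $S_j^\pm$ is a sum of at most $m_j$ elements of $G_j$. Its error is
$$O(2^{-j/2}m_j^{-1/2})=O(N^{-\alpha}2^{-r/4}),$$
and these errors sum to $O(N^{-\alpha})$.

Cut each row of $G_j$ into intervals of $q_j$ consecutive positions, with the last one possibly shorter. Within each interval, divide the terms of $S_j^+$ into as few groups of at most $p_j$ terms as possible, and do the same for $S_j^-$. The number of groups at level $j$ is
$$O\big(2^{j(d-1)}+2^{jd}/q_j+m_j/p_j\big)=O\big(2^{j(d-1)}+n2^{-r/4}\big).$$
Summing over $j\le J$ gives $O(n)$.

Each group contributes $\pm m_j^{-1}\tau(2^j\theta\cdot x-y)$, where $\tau$ has type $(p_j,q_j)$ and $|y|\le3\cdot2^j\le3n$. If $2^r\ge H^4$, then $u_r=1$, and the group is a single Heaviside neuron with weight of size at most $1$. Otherwise $\tau\in\mathcal T_H$ and $m_j^{-1}\le2^{r/2}/N\le H/n$. ∎

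*Proof of Theorem 3.* The lower bound $n^{-\beta}$ is Corollary 1. For the other term we keep track of $M$ in the counting argument of [13]. Use (1.5) to round the neurons and a uniform grid to round the weights. This covers $\Sigma^\infty_{n,M}(\mathbb D_\sigma)$ by $2^N$ balls of radius $(nM)^{-3}$, where $N\lesssim n\log(nM)$. By (1.3) and (1.4),
$$e^\infty_{n,M}(\sigma)+(nM)^{-3}\ge\epsilon_N(B_1(\mathbb P_0))\gtrsim\big(n\log(nM)\big)^{-\alpha}\ge(nM)^{-2}.$$
The term $(nM)^{-3}$ can be absorbed when $nM$ is large. When $nM$ is bounded, Corollary 1 already suffices.

For the construction, put $\kappa=1/(2C_1+4)$, and enumerate the pairs $(H_i,\tau_i)$ with $\tau_i\in\mathcal T_{H_i}$. Mollify $\tau_i$ to a smooth nondecreasing function $\tilde\tau_i$, with compactly supported derivative, such that
$$\|\tau_i-\tilde\tau_i\|_{L^2(\mathbb R)}\le H_i^{-1}e^{-H_i/\kappa}.$$
Let $I_i$ be a bounded interval containing $[-4e^{H_i/\kappa},4e^{H_i/\kappa}]$ and the support of $\tilde\tau_i'$. Choose $t_i\to\infty$ so that the intervals $t_i+I_i$ are disjoint subsets of $[1,\infty)$. Define
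$$\sigma(t)=c\,\sigma_*(t)+\sum_ie^{-(C_1+1)H_i}\,\tilde\tau_i(t-t_i).$$
The sum is locally finite and has total height at most $\sum_{H\ge1}e^{-H}<1$. We can therefore choose $c>0$ with $\sigma(\infty)=1$. Then $\sigma$ is smooth, nondecreasing and sigmoidal, and $B_1(\mathbb D_\sigma)=B_1(\mathbb P_0)$.

Given $n$ and $M$, apply Proposition 2 with $H=\lceil\kappa\log(nM)\rceil$, so that $n\le e^{H/\kappa}$. Replacing each $\tau_i$ in (4.2) by $\tilde\tau_i$ adds a total error of $O(1/n)$, which is at most $O(n^{-\beta})$.

For $x\in\Omega$, the argument $\lambda\theta\cdot x-y$ lies in $I_i$. On this interval,
$$\tilde\tau_i(t)=e^{(C_1+1)H}\big(\sigma(t+t_i)-c_i\big)$$
for a constant $c_i\in[0,1]$. So each term becomes one neuron plus a constant, both with weights of size at most
$$\frac Hne^{(C_1+1)H}\le\frac{e^{(C_1+2)H}}n\le\frac{e^{C_1+2}(nM)^{1/2}}n\le M,$$
provided $n\ge e^{2C_1+4}$. This proves the upper bound with $O(n)$ neurons, and rescaling $n$ gives it for all large widths. For bounded widths it is trivial. ∎

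### 4.2 Outer weights bounded in $\ell^1$

Under an $\ell^1$ bound, no smooth activation function of bounded variation gains more than a constant factor. The next result covers the Heaviside, logistic and arctangent sigmoidal functions, as well as the function just constructed.

**Theorem 4.** *Let $\sigma$ be sigmoidal with bounded variation and no Cantor part. Then $e^1_{n,M}(\sigma)\gtrsim_Mn^{-\alpha}$ for every $M<\infty$.*

Let $\mathbb Q\subset B_1(\mathbb P_0)$ be the dictionary of ramps
$$\int_0^1\sigma_0(\omega\cdot x-b-uz)\,dz,\qquad\omega\in S^{d-1},\quad u\ge0,\quad[b,b+u]\subset[-1,1].$$
We show that sparse combinations of ramps have much smaller entropy than $B_1(\mathbb P_0)$, using chaining in the manner of Ball and Pajor [1].

**Lemma 4.** *There is $C_2=C_2(d)$ such that, for all integers $A\ge2$ and $n\ge1$,*
$$\epsilon_{\lceil C_2n\log A\rceil}(\Sigma_{n,1}(\mathbb Q))\lesssim A^{-1/(2d)}n^{-\alpha}.$$

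*Proof.* We first show that $\mathbb Q$ has an $O(\sqrt\delta)$-net with $O(\delta^{-d})$ elements for $0<\delta\le1$. Ramps with $u\le\delta$ are within $O(\sqrt\delta)$ of Heaviside neurons, and so are handled by (4.1).

Now let $u\in[v,2v]$ with $v=2^i\delta\le2$. Changing $(\omega,b,u)$ by at most $t\le v$ within this range changes the ramp by $O(t/v)$ on a slab of width $O(v)$, hence by $O(t/\sqrt v)$ in norm. A parameter net of mesh $t=2^{i/2}\delta$ therefore suffices. It has $O(t^{-d}v/t)=O(\delta^{-d}2^{-i(d-1)/2})$ elements, which is summable over $i\ge0$.

Thus there are nets $Q_i\subset\mathbb Q$, $i\ge0$, with $|Q_i|\le4^{di}An$ and radius $O(2^{-i}(An)^{-1/(2d)})$. Assign to each element of $Q_i$, $i\ge1$, a nearest element of $Q_{i-1}$ as its parent. Given $g=\sum_{l\le n}a_lh_l\in\Sigma_{n,1}(\mathbb Q)$, take $I$ large, let $h_l^I\in Q_I$ be nearest to $h_l$, and let $h_l^{i-1}$ be the parent of $h_l^i$. Round $a_l$ toward zero to a multiple $\tilde a_l$ of $1/(An)$. Up to an error which vanishes as $I\to\infty$,
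$$g=\sum_l\tilde a_lh_l^0+\sum_l(a_l-\tilde a_l)h_l^0+\sum_{i=1}^I\sum_la_l(h_l^i-h_l^{i-1}).$$

The first sum takes at most $2^n\binom{An+n}n^2$ values, so it is specified by $O(n\log A)$ bits. The second lies in $A^{-1}B_1(\mathbb P_0)$. By (1.4), $n$ bits specify it with error $O(A^{-1}n^{-\alpha})$.

Approximate level $i$ of the third sum using (1.1) with $m_i=\lfloor n2^{-i}\rfloor$ terms, or by zero if $m_i=0$. The error is $O(2^{-i/2}A^{-1/(2d)}n^{-\alpha})$. There are at most $\binom{2|Q_i|+m_i}{m_i}$ possible approximants, which requires $O(n2^{-i}(i+\log A))$ bits. Summing the errors and the bits over $i$ proves the lemma. ∎

*Proof of Theorem 4.* The measure $\nu$ is the sum of an atomic part and an absolutely continuous part. For any $\eta>0$, it is therefore within $\eta$ in total variation of a finite linear combination of point masses and uniform distributions on intervals. On $\Omega$, a ramp of arbitrary position and width is a combination, with coefficients in $[0,1]$, of an element of $\mathbb Q$ and the constant $1\in\mathbb Q$. Hence there is an integer $L=L(\sigma,M,\eta)$ with
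$$\Sigma_{n,M}(\mathbb D_\sigma)\subset L\,\Sigma_{Ln,1}(\mathbb Q)+\eta MB_1(\mathbb P_0).$$
Put $N=\lceil C_2Ln\log A\rceil$ and cover each summand by $2^N$ balls. By (1.3), (1.4) and Lemma 4,
$$cN^{-\alpha}\le\epsilon_{2N}(B_1(\mathbb P_0))\le e^1_{n,M}(\sigma)+C\big(LA^{-1/(2d)}(\log A)^\alpha+\eta M\big)N^{-\alpha},$$
where $c$ and $C$ depend only on $d$. Choose first $\eta$ and then $A$ so that the last term is at most $\frac c2N^{-\alpha}$. These choices do not depend on $n$, so $N\eqsim n$ and the result follows. ∎

### 4.3 A Cantor function which improves upon Makovoz's rate

Finally, we show that the hypothesis on the Cantor part in Theorem 4 cannot be removed.

**Theorem 5.** *There is a continuous nondecreasing sigmoidal function $\sigma$ such that $e^1_{n,12}(\sigma)=o(n^{-\alpha})$ in every dimension $d\ge2$.*

A very thin Cantor function resembles a staircase with many equal steps, located at some of the terms of an arithmetic progression. One such neuron can replace many parallel Heaviside neurons, without increasing the $\ell^1$ norm, if their biases contain that progression. Szemerédi's theorem [15] provides the progressions. It states that for each integer $q\ge1$ and $0<p\le1$ there is an integer $S=S(q,p)$ with the following property: any set containing at least $pS$ out of $S$ consecutive integers contains, among them, a progression $y,y+z,\dots,y+qz$ with $z\ge1$.

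*Proof.* Define $q_1=2$, $S_l=S(q_l,2^{-l})$ and $q_{l+1}=4q_lS_l$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1\}$, and set
$$X=\sum_{i\ge1}\frac{\xi_i}{q_i},\qquad X_l=\sum_{i\le l}\frac{\xi_i}{q_i},\qquad\sigma(t)=\mathbf E\,\sigma_0(t-X).$$
Since $q_{i+1}\ge4q_i$, different digit sequences give different values of $X$. So $X$ has no atoms, and $\sigma$ is continuous, nondecreasing and sigmoidal. The variable $q_lX_l$ is uniform on a set $P_l\subset\{0,\dots,q_l\}$ with $2^l$ elements, and $0\le X-X_l\le2/q_{l+1}$.

Fix $l\ge7$ and put $K=2^{l/2}$. The implied constants below do not depend on $l$. Let $j$ be the largest integer with $|G_j|\le Kn$, so that $2^{jd}\gtrsim Kn$. Take $n$ so large that the rows of $G_j$ have length at least $S_l$. Let
$$\Delta=\{h-h':\ h,h'\in\mathbb P_0,\ \|h-h'\|\le C2^{-j/2}\},$$
where $C=C(d)$ is sufficiently large.

By (1.3), $B_1(\mathbb D_\sigma)=B_1(\mathbb P_0)$. Consider first $f=\sum a_ih_i$ with $h_i\in\mathbb P_0$, $a_i\ge0$ and $\sum a_i\le1$. By (4.1),
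$$f=\sum_{g\in G_j}c_gg+f',\qquad c_g\ge0,\quad\sum c_g\le1,\quad f'\in B_1(\Delta).$$
Keep the at most $n$ terms with $c_g>1/n$ as Heaviside neurons, and set their coefficients in this sum to zero.

Call a position *active* if its current coefficient is at least $2^{-l}/n$. Suppose that the row of some direction $\theta$ contains active positions $y,y+z,\dots,y+q_lz$ with $z\ge1$ and $q_lz\le S_l$. We then subtract $2^{-l}/n$ from the coefficients at $y+zP_l$. Repeat this for as long as possible. Each step removes mass $1/n$, so there are at most $n$ steps.

The function removed in one step is $\frac1n\mathbf E\,\sigma_0(2^j\theta\cdot x-y-zq_lX_l)$. We replace it by the single neuron
$$\frac1n\,\sigma\Big(\frac{2^j\theta\cdot x-y}{zq_l}\Big)=\frac1n\mathbf E\,\sigma_0(2^j\theta\cdot x-y-zq_lX).$$
Since $0\le zq_l(X-X_l)\le2S_l/q_{l+1}\le1$, the difference lies in $\frac1nB_1(\Delta)$. All of these differences, together with $f'$, sum to an element of $2B_1(\Delta)$. By (1.1), this element is approximated by $2n$ Heaviside neurons of total weight at most $4$, with error
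$$O(2^{-j/2}n^{-1/2})=O(K^{-1/(2d)}n^{-\alpha}).$$

When the process stops, Szemerédi's theorem shows that any $S_l$ consecutive positions in a row include fewer than $2^{-l}S_l$ active ones. Thus at most $2^{1-l}Kn$ positions are active, and each has coefficient at most $1/n$. The inactive positions have total mass at most $2^{-l}K$. The remaining function therefore lies in $\frac3KB_1(\mathbb P_0)$. By (1.2), it is approximated with error $O(K^{-1}n^{-\alpha})$ by $n$ Heaviside neurons of total weight at most $9/K\le1$.

The large terms and the progressions together have weight at most $1$. Altogether we have used at most $5n$ neurons of total weight at most $6$. Treating the positive and negative coefficients of a general $f$ separately gives
$$e^1_{10n,12}(\sigma)\lesssim K^{-1/(2d)}n^{-\alpha}$$
for all sufficiently large $n$. Hence $\limsup_nn^\alpha e^1_{n,12}(\sigma)\lesssim2^{-l/(4d)}$, and we let $l\to\infty$. ∎

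## 5. Conclusion

We have shown that the choice of activation function can change the dimension in the rates of Makovoz and of Siegel and Xu from $d$ to at best $d-1$. For sigmoidal networks with bounded outer weights, the full improvement is attained when the variation is unbounded. Within bounded variation, the best possible gain for weights bounded in $\ell^\infty$ is exactly $(\log n)^\alpha$. The activation functions which attain these rates mark the limits of the lower bounds and are not intended for computation.

Several questions remain. For bounded variation and an $\ell^1$ bound, Theorems 3 and 5 place the best rate between $(n\log n)^{-\alpha}$ and $o(n^{-\alpha})$, and we have not determined it. We also do not know whether the discontinuity in Theorem 2(ii) can be avoided when $\gamma=\beta$. Finally, the rank argument of Section 2 relies on the Hilbert space structure, and it would be interesting to find the analogue of (1.7) in $L^p$ for $p\ne2$.
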